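# Inactive inequality constraints can destroy the global convergence of distributed optimization over digraphs without detailed balance

Claude

*Autonomous unpublished manuscript*

**Abstract:** - This paper asks whether an inequality constraint that is inactive at the optimum can stop a distributed algorithm from converging. The algorithm is the proportional-integral scheme with gain $\alpha$ proposed by Yang, Yu and Gao for strongly connected digraphs. The objectives are strongly convex, the constraints are convex and strictly feasible, and all gradients are Lipschitz. First, we prove that, at any fixed gain, the algorithm converges globally for all such problems if and only if the digraph is detail-balanced. Next, on every such digraph and for large $\alpha$, it converges from a ball of radius proportional to $\alpha$. Without detailed balance this order is sharp: for suitable fixed objectives, which are solved globally when unconstrained, inactive ellipsoidal constraints chosen according to $\alpha$ sustain a periodic motion. If the Laplacian has an eigenvalue with $|\mathrm{Im}\,\lambda|>\mathrm{Re}\,\lambda$ whose eigenvector has no zero entry, one fixed family of discs defeats every gain. Finally, for a class of digraphs containing all small perturbations of detail-balanced ones, we find the critical strong convexity modulus above which no constraints destroy convergence.

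**Key-Words:** - Distributed optimization, Weight-unbalanced digraphs, Inactive constraints, Detailed balance, Region of attraction

## 1 Introduction

Proportional-integral (PI) feedback is a standard way to make a network agree on the minimizer of a sum of private functions, [2]. Directed communication makes it fragile. In [3], the authors gave a five-node digraph on which the PI dynamics fail, and restored global convergence with a large gain that depends on the Lipschitz constant of the gradients. In [4], a related algorithm was shown to converge globally for Lipschitz gradients and semi-globally for locally Lipschitz ones. An estimator of the left eigenvector of the Laplacian extends this approach to weight-unbalanced digraphs, [5], and nonconvex local costs were recently treated in [6].

Inequality constraints can be handled by the augmented multiplier dynamics of [7], [8]. In [8], it was shown that an inactive constraint can spoil the uniformity of the exponential rate, although every trajectory still converges. A discrete-time combination of multiplier and PI updates was proved semi-globally exponentially stable in [9]. The passivity framework of [10] covers constraints on undirected graphs, and covers directed graphs without constraints.

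Yang, Yu and Gao, [1], combined PI feedback, the eigenvector estimator and augmented multipliers to control heterogeneous linear agents. Their Theorem 1 states global convergence on every strongly connected digraph for every gain $\alpha>0$. Its proof replaces a matrix by its symmetric part inside a bilinear form (Remark 2 below). In view of [3], one would expect a large gain to repair the statement. This leads to our question. *Suppose the gain is large enough for the unconstrained problem. Can a constraint that does not even change the optimum destroy convergence, and on which digraphs?*

It can. A positive multiplier adds the curvature of its constraint to the objective. Enough curvature produces an oscillation, and the oscillation keeps the multiplier from decaying. Under Assumptions 1–3 below, the contributions are as follows.

(1) We identify the digraphs on which the convergence statement of [1] holds: they are exactly the detail-balanced ones. Every other digraph has a counterexample in dimension four at each gain, with or without constraints. In comparison, [3] gives one example and a spectral obstruction.

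(2) We prove convergence from a ball of radius $c\alpha$ for large $\alpha$ on every digraph, without requiring unique multipliers. On every digraph without detailed balance, inactive constraints that depend on $\alpha$ show this order to be sharp. Under the spectral condition in the abstract, a single planar problem defeats all proportional and integral gains.

(3) For the digraphs that satisfy a frequency inequality, we determine the critical modulus of strong convexity. It is $9-6\sqrt2$ on the directed triangle and $2$ on the directed square, while no modulus suffices on longer directed cycles.

Section 2 collects the tools and Section 3 states the problem. The results are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, ${}^{\mathsf H}$ for the conjugate transpose, $\mathrm i$ for the imaginary unit and $(\cdot)^+$ for the componentwise positive part. We identify $\mathbb C^k$ with $\mathbb R^{2k}$. An $N\times N$ matrix acts blockwise on stacked vectors, so Kronecker factors are omitted. The positive constants $c,C$ may change from line to line.

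For $\gamma>0$, let $\mathcal X_\gamma$ be the Banach space of continuous vector functions on $[0,\infty)$ with finite norm $\sup_t e^{\gamma t}|x(t)|$. The following fact about exponential dichotomies is standard, [14].

**Lemma 1** Let $\mathcal A(t)$ be a continuous matrix function tending to a matrix $\mathcal A_\infty$ that has no eigenvalue of real part $-\gamma$. Then there is a bounded linear map $\mathcal R:\mathcal X_\gamma\to\mathcal X_\gamma$ such that $x=\mathcal Rb$ solves $\dot x=\mathcal A(t)x+b$.

Indeed, on a late interval $[t_0,\infty)$ one uses the Green function of $\mathcal A_\infty+\gamma I$ and a Neumann series. The linear equation then continues the solution back to $t=0$.

### 2.2 Convex Analysis

**Lemma 2** (1) ([12], Theorem 2.1.5) If $g$ is convex with $M$-Lipschitz gradient, then
$$g(y)+\nabla g(y)^\top(y'-y)\le g(y')-\tfrac1{2M}|\nabla g(y')-\nabla g(y)|^2 .$$
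(2) ([13]) If the polyhedron $\{x: Ex=b,\ Gx\le h\}$ is nonempty, there is $C$ such that every $x$ with $Gx\le h$ lies within distance $C|Ex-b|$ of it.

### 2.3 Graph Theory

Consider a strongly connected digraph with $N\ge2$ nodes, weights $a_{ij}\geq0$ and Laplacian $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Let $\xi>0$ satisfy $\xi^\top L=0$ and $\sum_i\xi_i=1$, and put $\Xi=\mathrm{diag}(\xi)$. For stacked vectors we use
$$\langle p,q\rangle=\sum_i\xi_ip_i^{\mathsf H}q_i,\qquad \|p\|^2=\langle p,p\rangle .$$
The matrices $P=\mathbf 1\xi^\top$ and $\Pi=I-P$ are orthogonal projections for this product, and the adjoint of $L$ is $L^\dagger=\Xi^{-1}L^\top\Xi$. For some $\lambda_0>0$,
$$LP=PL=0,\qquad \mathrm{Re}\langle y,Ly\rangle=\tfrac12\sum_{i,j}\xi_ia_{ij}|y_i-y_j|^2\ge\lambda_0\|\Pi y\|^2. \tag{1}$$
Thus the eigenvalues of $L$ on $\operatorname{ran}\Pi$ have positive real parts.

The digraph is *detail-balanced* if $\xi_ia_{ij}=\xi_ja_{ji}$ for all $i,j$, that is, $L=L^\dagger$. A single one-way edge rules this out.

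**Lemma 3** If $\Xi L^2$ is symmetric, then the digraph is detail-balanced.

**Proof 1** Put $X=L-L^\dagger$. Then $LX+XL^\dagger=L^2-(L^\dagger)^2=0$. On $\operatorname{ran}\Pi$, the matrices $L$ and $-L^\dagger$ have disjoint spectra, so this Sylvester equation forces $X=0$ there. Also $XP=0$. ∎

## 3 Problem formulation

Agent $i$ has dynamics $\dot x_i=A_ix_i+B_iu_i$ and output $y_i=C_ix_i\in\mathbb R^d$, where $C_iB_i$ has full row rank. As in [1], a local feedback then assigns $\dot y_i$ freely, so we work with the outputs only. They should converge to the solution $y^*$ of
$$\min_{y\in\mathbb R^d}\ \sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad g_{ik}(y)\le0,\quad i=1,\dots,N,\ \ k=1,\dots,r_i. \tag{2}$$

**Assumption 1** The digraph is strongly connected.

**Assumption 2** Each $f_i$ is $m\xi_i$-strongly convex for some $m>0$, each $g_{ik}$ is convex, and all their gradients are $M$-Lipschitz.

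**Assumption 3** Some point satisfies all constraints strictly.

These assumptions hold throughout. They make $y^*$ unique and the set of KKT multipliers nonempty and bounded. A constraint is *inactive* if $g_{ik}(y^*)<0$.

An *ellipsoidal problem of modulus $m$* has $d=4$, one constraint per agent, and
$$f_i(y)=\tfrac12m\xi_i|y|^2,\qquad g_i(y)=\tfrac12(y^\top Q_iy-\rho_i^2),\qquad 0\prec Q_i\preceq I,\quad\rho_i>0. \tag{3}$$
Here $y^*=0$ minimizes every objective and is the center of every constraint set.

## 4 Convergence and Non-Convergence of the Distributed Continuous-Time Algorithm

Stack the local outputs, gradients and constraints, and put $\bar\mu=(\mu+g(y))^+$. The algorithm is
$$\begin{aligned}\dot y&=-Z(t)^{-1}\nabla f(y)-\nabla g(y)^\top\bar\mu-\alpha Ly-L\eta,\\ \dot\eta&=\beta Ly,\qquad \dot\mu=\bar\mu-\mu,\qquad\mu(0)\ge0,\end{aligned} \tag{4}$$
where $Z(t)=\mathrm{diag}\big((e^{-Lt})_{ii}\big)$ is the output of the eigenvector estimator. The algorithm of [1] is the case $\beta=\alpha$. We allow an independent integral gain $\beta>0$ in the counterexamples. Since $\dot\mu\ge-\mu$, the multipliers stay nonnegative.

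**Remark 1** The diagonal of $Z(t)$ is positive and tends to $\xi$ exponentially. Hence, for some $\gamma>0$, we have $|Z^{-1}-\Xi^{-1}|\le Ce^{-\gamma t}$, and
$$\Delta:=(\Xi^{-1}-Z^{-1})\nabla f(y)\quad\text{satisfies}\quad\|\Delta\|\le Ce^{-\gamma t}(1+\|y\|). \tag{5}$$
Replacing $Z$ by $\Xi$ gives the *limit system*. All four theorems below concern (4) itself.

Write $\theta=(y,\eta,\mu)$. For $\beta=\alpha$, the *radius of convergence* $R(\alpha)$ is the supremum of the $\varrho\ge0$ such that $\|\theta(0)\|<\varrho$ implies that the solution exists for all $t\geq 0$ and every $y_i(t)\to y^*$. Let $R_m(\alpha)$ be the infimum of $R(\alpha)$ over all ellipsoidal problems of modulus $m$.

### 4.1 A lower bound for the radius

We also write $y^*$ for $\mathbf 1\otimes y^*$. The equilibria of the limit system form the nonempty polyhedron $\mathcal E$ of points $(y^*,\eta^*,\mu^*)$ such that $\mu^*\ge0$, $\mu^*$ vanishes on the inactive constraints, and
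$$\Xi^{-1}\nabla f(y^*)+\nabla g(y^*)^\top\mu^*+L\eta^*=0. \tag{6}$$
Indeed, (6) is solvable for $\eta^*$ exactly when the numbers $\xi_i\mu^*_{ik}$ satisfy the stationarity condition of (2). A tilde denotes the deviation from a point of $\mathcal E$.

**Lemma 4** Let $\beta=\alpha$ and $V=\frac12\big(\|\tilde y\|^2+\|\tilde\mu\|^2+\|\tilde\eta\|^2/\alpha\big)$. Then
$$\dot V\le-D-\alpha\lambda_0\|\Pi y\|^2+\langle\tilde\eta,(L-L^\dagger)y\rangle+\langle\tilde y,\Delta\rangle, \tag{7}$$
where
$$D=m\|\tilde y\|^2+\|\dot\mu\|^2+\sum_{i,k}\xi_i\bar\mu_{ik}\Big(\tfrac1{2M}|\nabla g_{ik}(y_i)-\nabla g_{ik}(y^*)|^2+|g_{ik}(y^*)|\Big).$$

**Proof 2** Fix one constraint and drop its indices. Since $\bar\mu$ is the projection of $\mu+g(y)$ onto $[0,\infty)$, we have $(g(y)-\dot\mu)(\bar\mu-\mu^*)\ge0$. Therefore $\tilde\mu\dot\mu\le-\dot\mu^2+(\bar\mu-\mu^*)g(y)$, and
$$\begin{aligned}\tilde\mu\dot\mu-\tilde y^\top\big(\bar\mu\nabla g(y)-\mu^*\nabla g(y^*)\big)\le{}&-\dot\mu^2+\bar\mu\big(g(y)-\nabla g(y)^\top\tilde y\big)\\&+\mu^*\big(\nabla g(y^*)^\top\tilde y-g(y)\big).\end{aligned}$$
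The last term is at most $-\mu^*g(y^*)=0$, and Lemma 2(1) bounds the middle term. Sum with weights $\xi_i$, and use (6), strong convexity and (1). The terms containing $\tilde\eta$ are $-\langle\tilde y,L\tilde\eta\rangle+\langle\tilde\eta,Ly\rangle=\langle\tilde\eta,(L-L^\dagger)y\rangle$. ∎

**Remark 2** This is the Lyapunov function of [1]. In equations (16) and (21) of that paper, $\Xi L$ is replaced by its symmetric part, which removes the third term of (7). That term vanishes identically only under detailed balance.

**Theorem 1** Let $\beta=\alpha$.

(1) If the digraph is detail-balanced, then $R(\alpha)=\infty$ for every $\alpha>0$.

(2) On any digraph, there are $c,\alpha_0>0$ such that $R(\alpha)\ge c\alpha$ for all $\alpha\ge\alpha_0$. For a given digraph and $m$, the same constants serve all ellipsoidal problems of modulus $m$.

(3) If there are no constraints, then $R(\alpha)=\infty$ for all large $\alpha$.

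Part (3) is the known high-gain phenomenon of [3], [4], [5], included for comparison. The variable $\chi$ below extends the mixing of primal and integral states used in [3], [4].

**Proof 3** Under detailed balance, (5) and (7) give $\dot V\le-D+Ce^{-\gamma t}(1+V)$. So the solution is bounded and $\int_0^\infty\|\tilde y\|^2dt<\infty$. Since $\dot y$ is bounded, Barbalat's lemma gives part (1).

For part (2), let $\alpha\ge1$. All constants below are independent of $\alpha$ and of the initial state.

*Step 1: a variable whose equation does not contain $\alpha$.* Let $(\mathcal B\mu)_i$ be the sum of $\mu_{ik}\nabla g_{ik}(y^*)$ over the active constraints of agent $i$. Put
$$p=\Xi^{-1}\nabla f(y^*)+\mathcal B\mu+L\eta .$$
Then $\dot y=-p-w-\alpha Ly+\Delta$, where
$$w_i=\frac{\nabla f_i(y_i)-\nabla f_i(y^*)}{\xi_i}+\sum_k\bar\mu_{ik}\big(\nabla g_{ik}(y_i)-\nabla g_{ik}(y^*)\big)+\sum_{k\text{ inactive}}\bar\mu_{ik}\nabla g_{ik}(y^*)+(\mathcal B\dot\mu)_i .$$
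Comparing each term with $D$, and using $\|\bar\mu\|\le\|\mu\|+\sqrt D$, we get
$$\|w\|^2\le C(1+\|\bar\mu\|)D\le C(1+\|\mu\|)D+CD^{3/2}. \tag{8}$$
Let $\Lambda=L+P$ and $\chi=p+\Lambda\tilde y$. Since $\dot p=\mathcal B\dot\mu+\alpha L^2y$ and $\Lambda L=L^2$,
$$\dot\chi=-\Lambda\chi+\Lambda^2\tilde y+\mathcal B\dot\mu-\Lambda w+\Lambda\Delta .$$
With $\lambda_1=\min(1,\lambda_0)$, it follows that
$$\tfrac12\tfrac d{dt}\|\chi\|^2\le-\lambda_1\|\chi\|^2+C\|\chi\|\Big(\sqrt{(1+\|\mu\|)D}+D^{3/4}+\|\Delta\|\Big). \tag{9}$$

*Step 2: the nearest equilibrium.* Redefine $V$ as its minimum over $\mathcal E$. This is half the squared distance to a closed convex set. It is therefore $C^1$, and (7) holds with the minimizing equilibrium.

Let $\mu_J$ denote the active part of $\mu$. By Lemma 2(2), some point of $\mathcal E$ has $\|\tilde\mu_J\|+\|\tilde\eta\|\le C\|p\|$. The inactive part of $\tilde\mu$ is the same for all points of $\mathcal E$, and $\alpha\ge1$. So the minimizer also has $\|\tilde\mu_J\|\le C\|p\|$. From $L\tilde\eta=p-\mathcal B\tilde\mu$ we obtain $\|\Pi\tilde\eta\|\le C\|p\|$.

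The third term of (7) is at most $\alpha\lambda_0\|\Pi y\|^2+C\|\Pi\tilde\eta\|^2/\alpha$. Hence, for some $C_1$,
$$\dot V\le-D+\frac{C_1}\alpha\big(\|\chi\|^2+D\big)+\langle\tilde y,\Delta\rangle. \tag{10}$$

*Step 3: closing the estimate.* Put $U=V+\frac{C_1+1}{2\lambda_1\alpha}\|\chi\|^2$. Young's inequality gives
$$\frac C\alpha\|\chi\|\Big(\sqrt{(1+\|\mu\|)D}+D^{3/4}\Big)\le\frac D2+C'\frac{(1+\|\mu\|)\|\chi\|^2}{\alpha^2}+C'\frac{\|\chi\|^4}{\alpha^4}.$$
So (5), (9) and (10) yield
$$\dot U\le-\Big(\frac12-\frac{C_1}\alpha\Big)D-\frac{\|\chi\|^2}\alpha\Big(1-C'\frac{1+\|\mu\|}\alpha-C'\frac{\|\chi\|^2}{\alpha^3}\Big)+Ce^{-\gamma t}(1+U). \tag{11}$$
We have $\|\chi\|^2\le C\alpha U$. Since the multiplier set is bounded, also $\|\mu\|\le\sqrt{2U}+C$. Thus there is $\varepsilon>0$ such that, for large $\alpha$ and as long as $U\le\varepsilon\alpha^2$,
$$\dot U\le-D/4+Ce^{-\gamma t}(1+U).$$
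During this time, $1+U(t)\le C(1+U(0))\le C(1+\|\theta(0)\|^2)$. If $\|\theta(0)\|\le c\alpha$ with $c$ small and $\alpha$ large, this bound stays below $\varepsilon\alpha^2$, so it holds for all time. As $P\eta$ is constant, the solution is bounded, and convergence follows as in part (1).

For the problems (3), we have $\nabla g(y^*)=0$, $\mathcal B=0$, $\mu^*=0$, and we may take $M=\max(1,m)$. So no constant depends on $Q_i$ or $\rho_i$.

Without constraints, (8) reads $\|w\|^2\le CD$. The last bracket in (11) becomes $1-C'/\alpha$, and no restriction on $U$ is needed. This proves part (3). ∎

### 4.2 Periodic motions on every other digraph

For real $\sigma$ and $v\in\mathbb C^N$, define
$$T_\sigma=\sigma L-\mathrm iL^2,\qquad\tau(\sigma,v)=\langle v,T_\sigma v\rangle .$$
The next lemma couples a disagreement pattern $v$ in one complex coordinate to a large, nearly synchronous oscillation in another.

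**Lemma 5** Suppose that $\sigma_0\in\mathbb R$, $v\in\mathbb C^N$, $\kappa\in\mathbb C\setminus\mathbb R$ and $\psi_0,r_0>0$ satisfy
$$\tau(\sigma_0,v)+\psi_0\kappa+r_0=0. \tag{12}$$
Then there are $b_0,C>0$ with the following property. For all $\sigma$ near $\sigma_0$ and all $b\ge b_0$, there are nonzero $Y_i\in\mathbb C^2$ and Hermitian matrices $H_i\succ0$ with $|H_i|\le Cb$ such that
$$(\kappa+bT_\sigma+H)Y=0,\qquad H=\mathrm{diag}(H_1,\dots,H_N).$$

**Proof 4** Let $\delta$ be a real parameter. For unknowns $\phi\in\operatorname{ran}\Pi\subset\mathbb C^N$ and $\psi,r\in\mathbb R$, consider the $N$ equations
$$\kappa\psi\big(|1+\delta\phi_i|^2+\delta|v_i|^2\big)+(1+\delta\phi_i)^{\mathsf H}(T_\sigma\phi)_i+v_i^{\mathsf H}(T_\sigma v)_i+r=0. \tag{13}$$
At $\delta=0$, $\sigma=\sigma_0$ they are affine, with linear part $(\phi,\psi,r)\mapsto T_{\sigma_0}\phi+(\kappa\psi+r)\mathbf 1$. This is a real-linear isomorphism onto $\mathbb C^N$, because $T_{\sigma_0}=-\mathrm iL(L+\mathrm i\sigma_0)$ is invertible on $\operatorname{ran}\Pi$ and $\kappa\notin\mathbb R$. Averaging with weights $\xi_i$ and using (12), we see that the solution has $(\psi,r)=(\psi_0,r_0)$.

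By the implicit function theorem, there is $\varepsilon>0$ such that (13) has a continuous solution for $|\delta|,|\sigma-\sigma_0|\le\varepsilon$, with $\psi\ge\psi_0/2$, $r\ge r_0/2$ and $1+\delta\phi_i\neq0$. By the intermediate value theorem, every $b\ge b_0:=2/(\varepsilon\psi_0)$ equals $1/(\delta\psi)$ for some $\delta\in(0,\varepsilon]$. Put
$$Y_i=\big(\delta^{-1/2}(1+\delta\phi_i),\ v_i\big),\qquad F=-(\kappa+bT_\sigma)Y .$$
Since $T_\sigma\mathbf 1=0$ and $\delta^{-1}=b\psi$, equation (13) says that $Y_i^{\mathsf H}F_i=br>0$. Also $|F_i|\le Cb$. Now take
$$H_i=\frac{F_iF_i^{\mathsf H}}{br}+I-\frac{Y_iY_i^{\mathsf H}}{|Y_i|^2}.$$
Then $H_iY_i=F_i$, $H_i\succ0$ and $|H_i|\le Cb$. ∎

We will apply Lemma 5 with $\omega>0$ and
$$\kappa=m/\omega+\mathrm i,\qquad\sigma=\omega\alpha/\beta,\qquad b=\beta/\omega^2. \tag{14}$$
Multiplying by $\omega$ and renaming $\omega H$ as $H$, we obtain
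$$\Big(m+\mathrm i\omega+\alpha L+\frac{\beta L^2}{\mathrm i\omega}+H\Big)Y=0,\qquad|H_i|\le C\beta/\omega. \tag{15}$$

**Lemma 6** Let (15) hold with $m,\omega>0$, $H_i\succ0$ and $Y_i\ne0$. There is an ellipsoidal problem of modulus $m$, and a solution of (4), such that
$$\|\theta(0)\|\le1+\max_i|H_i|,\qquad y(t)-\rho Ye^{\mathrm i\omega t}\to0$$
for some $\rho>0$. For the unconstrained problem with $f_i(y)=\frac12\xi_iy^{\mathsf H}(m+H_i)y$, some solution has $y(t)-Ye^{\mathrm i\omega t}\to0$.

**Proof 5** Take $\mu^0_i=|H_i|$, $Q_i=H_i/\mu_i^0$ and $\rho_i^2=\rho^2Y_i^{\mathsf H}Q_iY_i$. Write $x=(\hat y,\hat\eta)=(y,\eta)/\rho$. Then $g_i(y_i)=\rho^2q_i(x)$, where
$$q_i(x)=\tfrac12\big(\hat y_i^{\mathsf H}Q_i\hat y_i-Y_i^{\mathsf H}Q_iY_i\big).$$
Let $\mathcal A(t)$ be the matrix of the linear system
$$\dot{\hat y}=-(m\Xi Z^{-1}+H+\alpha L)\hat y-L\hat\eta,\qquad\dot{\hat\eta}=\beta L\hat y,$$
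and let $\mathcal A_\infty$ be its limit. By (15), $x^0(t)=\big(Y,\beta LY/(\mathrm i\omega)\big)e^{\mathrm i\omega t}$ solves $\dot x^0=\mathcal A_\infty x^0$, and $q(x^0)\equiv0$. Decrease $\gamma$ so that Lemma 1 applies.

We seek $x=x^0+\zeta$ with $\zeta\in\mathcal X_\gamma$, and set $\mu=\mu^0-\rho^2\int_t^\infty q(x)\,ds$. Provided that $\mu+g(y)>0$, this solves (4) if
$$\zeta=\mathcal R\big((\mathcal A-\mathcal A_\infty)x^0+\rho^2\mathcal N(\zeta)\big).$$
Here $\mathcal N(\zeta)$ has $\hat y_i$-component $-\big(q_i(x)-\int_t^\infty q_i(x)\,ds\big)Q_i\hat y_i$ and zero $\hat\eta$-component.

Since $x^0$ is bounded and $q(x^0)=0$, the map $\mathcal N$ is bounded and Lipschitz on bounded subsets of $\mathcal X_\gamma$, and it does not depend on $\rho$. For small $\rho$, the right side is thus a contraction of the unit ball centered at $\mathcal R((\mathcal A-\mathcal A_\infty)x^0)$. At its fixed point, $\mu+g(y)=\mu^0+O(\rho^2)>0$ uniformly in time, and $\|\theta(0)\|\le\|\mu^0\|+O(\rho)$.

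In the unconstrained case, replace $m\Xi Z^{-1}+H$ by $\Xi Z^{-1}(m+H)$, which has the same limit, and take $\mathcal N=0$. ∎

We say that the modulus $m$ is *vulnerable* if there are $\omega>0$ and $v\in\mathbb C^N$ with
$$\omega\,\mathrm{Re}\,\tau(\omega,v)<m\,\mathrm{Im}\,\tau(\omega,v)<0. \tag{16}$$

**Theorem 2** Suppose that the digraph is not detail-balanced.

(1) For all $\alpha,\beta>0$, there is an ellipsoidal problem for which the output of some solution of (4) tends to a nonconstant periodic motion. There is also an unconstrained strongly convex quadratic problem in $\mathbb R^4$ with this property.

(2) Every sufficiently small $m>0$ is vulnerable. For each vulnerable $m$, there are $c,C>0$ such that
$$c\alpha\le R_m(\alpha)\le C\alpha\quad\text{for all large }\alpha .$$

**Proof 6** Let $\Theta=\Xi L^2$. By Lemma 3, $\Theta_{jk}\ne\Theta_{kj}$ for some $j,k$. The diagonal of $\Theta$ is positive, since $\Theta_{jj}=\xi_j\sum_lL_{jl}L_{lj}\ge\xi_jL_{jj}^2$. With the unit vectors $e_j,e_k$, take $v=e_j\pm\mathrm ie_k$. Then
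$$\tau(0,v)=\pm(\Theta_{jk}-\Theta_{kj})-\mathrm i(\Theta_{jj}+\Theta_{kk}).$$
Choose the sign so that both the real and the imaginary part are negative.

For part (1), take $\sigma_0=0$, $\psi_0=-\mathrm{Im}\,\tau(0,v)$ and $\kappa=\varsigma+\mathrm i$. For small $\varsigma>0$, (12) holds with some $r_0>0$. Given $\alpha$ and $\beta$, choose $\omega$ so small that the values of $\sigma$ and $b$ in (14) are admissible in Lemma 5. Put $m=\varsigma\omega$ and apply Lemma 6.

For part (2), both parts of $\tau(\omega,v)$ remain negative for a small fixed $\omega>0$. So (16) holds for all small $m$. Whenever (16) holds, so does (12), with
$$\sigma_0=\omega,\quad\kappa=m/\omega+\mathrm i,\quad\psi_0=-\mathrm{Im}\,\tau,\quad r_0=(m\,\mathrm{Im}\,\tau-\omega\,\mathrm{Re}\,\tau)/\omega .$$
Take $\beta=\alpha\ge b_0\omega^2$. Then (15) and Lemma 6 give a nonconvergent solution with $\|\theta(0)\|\le C\alpha$. The lower bound is Theorem 1(2). ∎

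**Remark 3** Theorems 1(1) and 2(1) show that, at any fixed gain, the algorithm of [1] solves all problems globally if and only if the digraph is detail-balanced. In Theorem 2(2) the objectives are fixed, and by Theorem 1(3) they are solved globally once the constraints are deleted. The failure is therefore caused by the inactive constraints.

### 4.3 One problem that defeats all gains

The ellipsoids above depend on the gains and may be small. Under a spectral condition, fixed discs suffice, whatever the modulus.

**Theorem 3** Suppose that $Lv=\lambda v$, where $|\mathrm{Im}\,\lambda|>\mathrm{Re}\,\lambda$ and every $v_i\ne0$. Fix any $m>0$ and consider the planar problem
$$f_i(y)=\tfrac12m\xi_i|y|^2,\qquad g_i(y)=\frac{|y|^2-|v_i|^2}{2|v_i|}. \tag{17}$$
There is $C$ such that, for all $\alpha,\beta>0$, some solution of (4) satisfies
$$\|\theta(0)\|\le C(1+\alpha+\beta),\qquad\liminf_{t\to\infty}|y_i(t)|\ge|v_i|\quad\text{for every }i .$$
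In particular, $R(\alpha)$ is finite for every $\alpha$, and is of exact order $\alpha$ as $\alpha\to\infty$.

**Proof 7** Put $\Omega=1+\alpha+\beta$ and $h_0=K\Omega$. Here $K$ is a large constant, and $K$ and all other constants depend only on $m,L,v$. Let $s=-\beta\lambda^2$. Its real part $s_1$ is a positive constant times $\beta$.

*Step 1: the limit system.* Try $y_i=v_iY$, $\eta_i=v_iX$ and $\mu_i=|v_i|h$, with $X,Y\in\mathbb C$. Put $q=(|Y|^2-1)/2$. As long as $h+q>0$, the limit system reduces to
$$\dot Y=-kY-\lambda X,\qquad\dot X=\beta\lambda Y,\qquad\dot h=q,\qquad k:=m+h+q+\alpha\lambda .$$
In terms of $S=\dot Y/Y$ and $a=\mathrm{Re}\,S$, this gives
$$\dot q=(2q+1)a,\qquad\dot S=-S^2-kS-(2q+1)a+s-q. \tag{18}$$
Start from $h=h_0$, $q=\min(1,s_1)$ and $S=0$. We claim that $0<q<2s_1$ for all time.

While this holds, $\mathrm{Re}\,k\ge h_0$, and
$$\tfrac12\tfrac d{dt}|S|^2\le|S|^3-h_0|S|^2+3|s||S| .$$
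For large $K$, this implies $|S|\le6|s|/h_0\le C\beta/(K\Omega)$. The real part of (18) then takes the form $\dot a=-\Gamma a+\hat s-q$, where $\Gamma=\mathrm{Re}\,k+2q+1\ge h_0$ and
$$|\hat s-s_1|\le|S|^2+\alpha|\lambda||S|\le s_1/2 .$$
Let $\varepsilon=2/h_0$, and take $K$ so large that $\varepsilon^2(4s_1+1)\le1$. At $a=-\varepsilon q$,
$$\tfrac d{dt}(a+\varepsilon q)\ge2q+\hat s-q-q>0 .$$
At $a=\varepsilon(2s_1-q)$,
$$\tfrac d{dt}(a+\varepsilon q)\le-(2s_1-q)+\hat s-q<0 .$$
Hence $-\varepsilon q<a<\varepsilon(2s_1-q)$ persists. By the first equation of (18), $q$ cannot reach $0$ or $2s_1$ in finite time, which proves the claim.

We have obtained a global solution $(y^0,\eta^0,\mu^0)$ with $h\ge h_0$ and $1<|Y|^2\le C\Omega$. Since $|Y(0)|^2\le3$ and $\lambda X(0)=-k(0)Y(0)$, its initial norm is at most $CK\Omega$.

*Step 2: the estimator.* For $\zeta$ in the unit ball of $\mathcal X_\gamma$, put
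$$y=y^0+\zeta,\qquad\eta=\eta^0-\beta\int_t^\infty L\zeta,\qquad\mu_i=|v_i|\Big(h-\int_t^\infty d_i\Big),\qquad d_i=\frac{|y_i|^2-|y_i^0|^2}{2|v_i|^2}.$$
For large $K$ we have $\mu_i\ge|v_i|(h_0-C\sqrt\Omega)\ge|v_i|$, so $\mu_i+g_i(y_i)>0$. Write $m_i(t)=m\xi_i/Z_{ii}(t)$. Then (4) is equivalent to $\dot\zeta=-h\zeta+\mathcal N(\zeta)$, where
$$\mathcal N(\zeta)_i=(m-m_i)y_i^0-(m_i+q)\zeta_i-\alpha(L\zeta)_i+\beta\int_t^\infty(L^2\zeta)_i-\Big(d_i-\int_t^\infty d_i\Big)y_i .$$
On the unit ball, the norm and the Lipschitz constant of $\mathcal N$ are at most $C\Omega$, with $C$ independent of $K$. The solution operator of $\dot\zeta=-h\zeta+b$, $\zeta(0)=0$, has norm at most $1/(h_0-\gamma)$ on $\mathcal X_\gamma$. For large $K$ their composition is a contraction of the unit ball. Its fixed point gives the required solution, since $y-y^0\to0$. The last assertion also uses Theorem 1(2). ∎

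### 4.4 The critical modulus

Define
$$\mathcal S=\{a>0:\ \omega\,\mathrm{Re}\,\tau(\omega,v)\ge a\,\mathrm{Im}\,\tau(\omega,v)\ \text{ for all }\omega>0,\ v\in\mathbb C^N\}.$$
Under detailed balance, the difference of the two sides is $\omega^2\langle v,Lv\rangle+a\|Lv\|^2\ge c(1+\omega^2)\|\Pi v\|^2$. In general it is a quadratic polynomial in $\omega$ whose coefficients are continuous in the weights and depend on $v$ only modulo constant vectors. So $\mathcal S$ is nonempty for every sufficiently small perturbation of a detail-balanced digraph, including the addition of weak one-way edges.

**Theorem 4** Let $\beta=\alpha$, suppose that $\mathcal S\ne\emptyset$, and put $m^*=\inf\mathcal S$.

(1) If $m>m^*$, then $R(\alpha)=\infty$ for every $\alpha>0$ and every problem satisfying Assumptions 2 and 3.

(2) If $0<m<m^*$, then $R_m(\alpha)$ is of exact order $\alpha$ as $\alpha\to\infty$.

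The proof of part (1) uses the filter $s/(s+a)$, which is a multiplier of Zames and Falb, [11]. The additional point is that it remains valid for the dynamic nonlinearity created by $\mu$.

**Proof 8** For part (2), take $a\in\mathcal S$. Since $m\notin\mathcal S$, some $\omega,v$ satisfy $a\,\mathrm{Im}\,\tau\le\omega\,\mathrm{Re}\,\tau<m\,\mathrm{Im}\,\tau$. As $a>m$, this forces $\mathrm{Im}\,\tau<0$. So $m$ is vulnerable and the digraph is not detail-balanced. Theorem 2(2) applies.

For part (1), choose $a\in\mathcal S$ with $a<m$. Translate coordinates so that $0$ is strictly feasible. Constants may now depend on the solution. The function
$$\Phi(y,\mu)=\sum_if_i(y_i)-\tfrac a2\|y\|^2+\tfrac12\|(\mu+g(y))^+\|^2-\tfrac12\|\mu\|^2$$
is $C^1$, $(m-a)$-strongly convex in $y$ and concave in $\mu$. Take gradients with respect to $\langle\cdot,\cdot\rangle$ and put $p=\nabla_y\Phi(y,\mu)$. Then
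$$\dot y=-p-ay-\alpha Ly-L\eta+\Delta,\qquad\dot\mu=\nabla_\mu\Phi(y,\mu).$$
For the analysis only, introduce the filters
$$\dot w=a(p-w),\qquad\dot\nu=a(\mu-\nu),\qquad\dot\zeta=y-a\zeta,$$
with zero initial values. Note that $\nu\ge0$.

*Step 1: the nonlinear part.* Let $F(w,\nu)=\max_{y'}\{\langle w,y'\rangle-\Phi(y',\nu)\}$. Its unique maximizer $\hat y$ is continuous in $(w,\nu)$ and satisfies $\nabla_y\Phi(\hat y,\nu)=w$. Moreover, $\nabla F=(\hat y,-\nabla_\mu\Phi(\hat y,\nu))$. Monotonicity of $(\nabla_y\Phi,-\nabla_\mu\Phi)$, applied to $(y,\mu)$ and $(\hat y,\nu)$, gives
$$\dot F/a\le\langle y,p-w\rangle-\langle\dot\mu,\mu-\nu\rangle-(m-a)\|y-\hat y\|^2. \tag{19}$$
Choose $\varepsilon>0$ such that all $g_{ik}(y_i')\le-\varepsilon$ when $\|y'\|\le\varepsilon$. For such $y'$,
$$\tfrac12\big((\nu_{ik}+g_{ik}(y'_i))^+\big)^2-\tfrac12\nu_{ik}^2\le-\varepsilon\nu_{ik}+\varepsilon^2/2 .$$
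Maximizing over this ball shows that $F\ge c(\|w\|+\|\nu\|)-C$.

*Step 2: the linear part.* Put
$$G=Ly+(L^2-aL)\zeta,\qquad r=\alpha(L^2-aL)\zeta-w-ay-L\eta .$$
Direct substitution gives
$$p-w=-\dot y-\alpha G+r+\Delta,\qquad\dot r=-a(r+\Delta). \tag{20}$$
The transfer function from $y$ to $G$ at frequency $\omega$ is
$$\frac{\mathrm i\omega L+L^2}{\mathrm i\omega+a}=\frac{(\omega+\mathrm ia)T_\omega}{a^2+\omega^2}.$$
Its Hermitian part is nonnegative because $a\in\mathcal S$; negative frequencies follow by conjugation. Causality and Parseval's identity give $\int_0^t\langle y,G\rangle\ge0$ for all $t$.

*Step 3: boundedness.* Let $W=\frac12\|y\|^2+\frac12\|\mu-\nu\|^2+F/a$. By (19) and (20),
$$\dot W\le-(m-a)\|y-\hat y\|^2-a\|\mu-\nu\|^2-\alpha\langle y,G\rangle+\langle y,r+\Delta\rangle .$$
Put $\varrho(t)=\max_{[0,t]}\|y\|$ and fix $0<\gamma'<\min(a,\gamma)$. From (5) and (20), $\|r\|+\|\Delta\|\le Ce^{-\gamma't}(1+\varrho)$. Hence
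$$W(t)+\int_0^t\big((m-a)\|y-\hat y\|^2+a\|\mu-\nu\|^2\big)\le C+C\int_0^te^{-\gamma's}(1+\varrho(s)^2)\,ds .$$
Gronwall's inequality bounds $\varrho$, and then $W$ and the integral on the left. Thus $y,w,\nu,\mu,\zeta,r$ are bounded. The definition of $r$ bounds $L\eta$, and $P\eta$ is constant. So the solution is global and bounded.

*Step 4: convergence.* For any $t_n\to\infty$, a subsequence of the time shifts by $t_n$ converges locally uniformly to a solution of the limit system and its filters. Since the integral above is finite, $y=\hat y$ and $\mu=\nu$ along this solution. Therefore $p=w$, so $w$ and $\nu$ are constant. Then $y=\hat y$ and $\mu$ are constant, and so is $L\eta$. This gives $L^2y=0$, hence $Ly=0$. The limiting solution is an equilibrium, so its output is $y^*$. ∎

## 5 Numerical Examples

Both examples are computed in closed form. They use the directed cycle $(Ly)_k=y_k-y_{k+1}$, with indices modulo $N$, and $\beta=\alpha$.

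**Example 1** Let $N=6$, $f_k(y)=|y|^2/12$ and $g_k(y)=(|y|^2-1)/2$ in the plane. All agents have the same objective and the same disc, whose center is the optimum. The vector $v_k=e^{\mathrm ik\pi/3}$ has eigenvalue $\lambda=e^{-\mathrm i\pi/3}$, so Theorem 3 applies with $m=1$. No gain makes (4) globally convergent.

For $\alpha\ge3$, the limit system also has the explicit periodic solution
$$y_k=v_ke^{\mathrm i\omega t},\qquad\eta_k=\frac{\alpha\lambda}{\mathrm i\omega}y_k,\qquad\mu_k=h,$$
$$\omega=\frac{\sqrt3\,\alpha-\sqrt{3\alpha^2-8\alpha}}4,\qquad h=\frac{\alpha+\sqrt{9\alpha^2-24\alpha}}4-1 .$$
These values solve $1+h+\mathrm i\omega+\alpha\lambda+\alpha\lambda^2/(\mathrm i\omega)=0$. At the gains $\alpha=7$ and $\alpha=10$ used in [1], we get $h\approx4.88$ and $h\approx7.92$. The agents run around the boundary of the feasible set forever.

**Example 2** The Laplacian of a directed cycle is normal and $\xi$ is uniform. Hence $a\in\mathcal S$ exactly when
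$$\omega^2\,\mathrm{Re}\,\lambda+\omega\,\mathrm{Im}(\lambda^2-a\lambda)+a\,\mathrm{Re}\,\lambda^2\ge0$$
for all eigenvalues $\lambda$ and all $\omega>0$.

For $N=3$, the eigenvalues $(3\pm\mathrm i\sqrt3)/2$ give the condition $(3-a)^2\le12a$. So $m^*=9-6\sqrt2\approx0.515$.

For $N=4$, the eigenvalues $1\pm\mathrm i$ give $\omega^2\pm(2-a)\omega\ge0$. So $\mathcal S=\{2\}$ and $m^*=2$.

For $N\ge5$, there is an eigenvalue of argument $\pi/2-\pi/N>\pi/4$. Theorem 3 then shows that no modulus and no gain exclude failure.

## 6 Conclusion

Under Assumptions 1–3, the algorithm of [1] is globally convergent for all problems exactly on detail-balanced digraphs. On every other strongly connected digraph, inactive constraints can reduce an infinite radius of convergence to one of exact order $\alpha$. The gain of this algorithm must then in general be chosen according to the size of the initial state. These results concern the outputs; bounding the internal states $x_i$ requires further conditions on the zero dynamics.

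Three questions remain open. We have not determined the smallest dimension in which Theorem 2 holds, the behavior at $m=m^*$, or the critical modulus when $\mathcal S$ is empty and Theorem 3 does not apply.
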